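# A Single Conditional Moment of Any Order Determines the Input in Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $Y=X+N$, where $N$ is Gaussian and independent of an arbitrary real random variable $X$. The conditional mean $y\mapsto \mathbb E[X|Y=y]$ is known to determine all higher conditional moments and the distribution of $X$. This paper asks whether one higher conditional moment does the same.

The first part of the paper answers the question completely. For every $k\ge1$, the function $y\mapsto\mathbb E[X^k|Y=y]$ determines the distribution of $X$, unless $k$ is even and $|X|$ is constant. An unbounded input is determined by $\mathbb E[p(X)|Y=y]$ for every nonconstant polynomial $p$. By contrast, $\mathbb E[e^{tX}|Y=y]$ for a fixed $t$ does not even determine a Gaussian input. The proof uses scaling limits of subharmonic functions.

The second part gives applications to conditional covariances, to vector channels, and to regression on a sum of independent random variables.

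**Index Terms:** Gaussian noise, conditional moments, Tweedie's formula, identifiability, subharmonic functions.

## I. Introduction

We work with the scalar channel
$$Y=X+N, \tag{1}$$
in which $N\sim\mathcal N(0,\sigma^2)$ is independent of $X$ and $\sigma>0$ is known. The input distribution $P_X$ is arbitrary.

Tweedie's formula expresses $\mathbb E[X|Y=y]$ through the logarithmic derivative of the output pdf $f_Y$. One integration recovers $f_Y$, so the conditional mean determines $P_X$ [1], [2]. Building on a recursion of Jaffer [3], Dytso, Poor and Shamai [1] expressed every higher conditional moment through the first one. They also obtained
$$\mathbb E[X^k|Y=y]=\sigma^{2k}\,\frac{(f_Y/\phi_{\sigma^2})^{(k)}(y)}{(f_Y/\phi_{\sigma^2})(y)}, \tag{2}$$
where $\phi_{\sigma^2}$ is the noise pdf.

We ask whether the recursion can be run backwards: *does the $k$-th conditional moment determine the first, and hence the input?* Given its left side, (2) is a linear differential equation of order $k$, and many of its solutions can be pdfs. The issue is whether two of them can be channel outputs.

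The uniqueness results known to us are of two kinds. Some concern the first moment, in Gaussian noise [1], [2] or in Poisson noise [4]. The others prescribe the form of the estimator. For example, a polynomial conditional mean forces a Gaussian or constant input [5]. So does a linear $L^q$-optimal estimator for $1\le q\le2$, although not for $q>2$ [6], and stability versions appear in [7]. Classical regression characterizations [8] are also of this second kind. Here the order is arbitrary and no form is prescribed.

*Contribution.* The paper is organized as follows:

- Section II collects tools from potential theory. Scaling limits of subharmonic functions are an established method [9], [10], and Lemmas 1 and 2 adapt arguments of Bergkvist and Rullgård [11].
- In Section III, Theorem 1 states the uniqueness result, and Theorem 2 extends it to Laplace transforms of finite order.
- Section IV contains the two main steps, which concern subharmonic functions whose gradients differ by a root of unity:
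  - Proposition 1 shows that, along the real axis, this root is eventually constant up to conjugation;
  - Proposition 2 shows that the bound coming from positivity of $P_X$ leaves only the roots $\pm1$.
- Section V proves Theorem 2.
- Section VI gives three applications, and Section VII lists open questions.

## II. Preliminaries: Notation and Subharmonic Limits

### A. Notation

We write $D=d/dz$, and $\mathbb D(z,r)$ for an open disc. For a real function $g$ of $z=x+it$, put $\partial g=g_x-ig_t$. Thus $\partial\log|G|=G'/G$ for holomorphic $G$. We call $g$ *symmetric* if $g(\bar z)=g(z)$. The set of $k$-th roots of unity is $\mathcal Z_k$.

To an input $X$ we attach the measure and Laplace transform
$$\mu(d\xi)=e^{-\xi^2/2\sigma^2}P_X(d\xi),\qquad F(z)=\int e^{\xi z}\mu(d\xi).$$
The function $F$ is entire. Completing the square and applying Bayes' rule give, for any polynomial $p$,
$$F(x)\le e^{\sigma^2x^2/2},\qquad \mathbb E[p(X)|Y=y]=\frac{p(D)F}{F}\Big(\frac y{\sigma^2}\Big). \tag{3}$$

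### B. Limits of Subharmonic Functions

Subharmonic functions are understood not to be identically $-\infty$. Each is the pointwise limit of its means over small discs. We use the following standard facts; see [12, Sec. 3.2] for (S1)–(S3) and [13, Ch. 16] for (S4).

- **(S1)** Suppose a sequence of subharmonic functions on a domain is locally uniformly bounded above. Then either it tends to $-\infty$ locally uniformly, or a subsequence converges in $L^1_{\rm loc}$ to a subharmonic function.
- **(S2)** If subharmonic functions $g_n$ converge in $L^1_{\rm loc}$ to a subharmonic $g$, then they are locally uniformly bounded above, $\partial g_n\to\partial g$ in $L^1_{\rm loc}$, and $\Delta g_n\to\Delta g$ weakly.
- **(S3)** In that case, $\limsup_n\sup_K(g_n-f)\le\sup_K(g-f)$ for compact $K$ and continuous $f$. In particular $\limsup_n g_n\le g$. Equality holds at Lebesgue-almost every real point of the domain.
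- **(S4)** If $G$ is the Laplace transform of a nonzero finite signed measure whose support has convex hull $[a,b]$, then $r^{-1}\log|G(rz)|\to\max(a\operatorname{Re}z,b\operatorname{Re}z)$ in $L^1_{\rm loc}(\mathbb C)$ as $r\to\infty$.

The first lemma turns differential equations into algebraic relations between gradients.

**Lemma 1.** *Let $G_n$ be entire, let $A_n\to\infty$, and suppose that $A_n^{-1}\log|G_n|\to g$ in $L^1_{\rm loc}(\mathbb C)$. Then, for each $j\ge1$,*
$$\frac{G_n^{(j)}}{A_n^jG_n}\to(\partial g)^j\quad\text{locally in measure.}$$
*The same holds if $G_n$ is a quotient of two such sequences and $g$ is the difference of their limits.*

*Proof:* See Appendix A. ∎

**Lemma 2.** *Let $g$ be subharmonic on the plane or on an open half-plane. Suppose that $\partial g\in S$ a.e., where $S$ is a finite subset of a circle $\{|s|=a\}$ with $a>0$. Then $g$ is the maximum of finitely many affine functions $\operatorname{Re}(sz)+d_s$ with $s\in S$.*

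*Proof:* See Appendix B. ∎

## III. A Uniqueness Theorem for Higher-Order Conditional Moments

**Theorem 1.** *Let $p$ be a nonconstant real polynomial. Let $X_1,X_2$ be inputs to (1) with outputs $Y_1,Y_2$, and suppose that*
$$\mathbb E[p(X_1)|Y_1=y]=\mathbb E[p(X_2)|Y_2=y]$$
*for all $y$ in a set with a finite accumulation point. Then $P_{X_1}=P_{X_2}$ in each of the following cases:*

*(a) $p(\xi)=\xi^k$, and either $k$ is odd or $|X_1|$ is not a.s. constant;*

*(b) $X_1$ has unbounded support;*

*(c) $p'$ has no real zero.*

The exception in (a) is necessary: for even $k$, every input on $\{-B,B\}$ has $k$-th conditional moment $B^k$.

By (3) and analytic continuation, Theorem 1 follows from the next result.

**Theorem 2.** *Let $\mu_1,\mu_2$ be nonzero finite positive measures on $\mathbb R$ that are not proportional. Assume that their Laplace transforms satisfy $\log F_i(x)\le C(1+|x|)^{C}$ on $\mathbb R$ for some $C$. Suppose that*
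$$F_2\,p(D)F_1=F_1\,p(D)F_2 \tag{4}$$
*for a real polynomial $p$ of degree $k\ge1$. Then both measures have bounded support, and $p'$ has a real zero. If $p(\xi)=\xi^k$, then $k$ is even and both measures are carried by one set $\{-B,B\}$.*

*Proof:* See Section V. ∎

The following examples, all with $\sigma=1$, show what the hypotheses do.

**Example (equation (2) has many pdf solutions).** Let $X\sim\mathcal N(0,1)$, so that $F(y)\propto e^{y^2/4}$. By reduction of order, every function
$$f_Y(y)\Big(1+\epsilon\int_0^ye^{-t^2/2}dt\Big),\qquad|\epsilon|<\sqrt{2/\pi},$$
gives the same right side in (2) for $k=2$. All of them are positive analytic pdfs. By Theorem 1, only the one with $\epsilon=0$ is a channel output.

**Example (bounded inputs and general polynomials).** Let $p$ be the cubic with $p(0)=p(1)=0$ and $p(2)=p(3)=1$. Take the input with $\mu\propto(\delta_0+\delta_2)*(\delta_0+\tau\delta_1)$. Then $\mathbb E[p(X)|Y=y]=e^{2y}/(1+e^{2y})$ for every $\tau>0$. So (b) does not extend to bounded inputs, even if $p(X)$ is nonconstant.

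**Example (exponential moments).** Let $X\sim\mathcal N(0,1)$, fix $t\ne0$, and put $\omega=4\pi/t$. The posterior is $\mathcal N(y/2,1/2)$, so
$$\frac{\mathbb E[e^{tX}\cos\omega X|Y=y]}{\mathbb E[e^{tX}|Y=y]}=e^{-\omega^2/4}\cos\frac{\omega(y+t)}2=\mathbb E[\cos\omega X|Y=y].$$
Hence all input pdfs proportional to $\phi_1(\xi)(1+\epsilon\cos\omega\xi)$, $|\epsilon|\le1$, give the same function $\mathbb E[e^{tX}|Y=y]$. Strict monotonicity therefore cannot replace the polynomial assumption. The idea of modulating a Gaussian by a cosine is borrowed from the counterexamples in [6].

## IV. Subharmonic Functions with Rotated Gradients

The idea behind Theorem 2 is as follows. A second solution of the differential equation can be chosen to behave like $F^\zeta$, for a root of unity $\zeta\ne1$. It is much smaller than $F$ on the positive axis. In another direction, however, it exceeds $F(\operatorname{Re}z)$, which the transform of a measure dominated by $\mu$ cannot do. The difficulty is that $F$ may have many zeros and grow irregularly, so $\zeta$ might keep changing.

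Throughout this section, $\Lambda:\mathbb R\to\mathbb R$ is convex and, for some $d>1$,
$$\Lambda(0)=0,\qquad\Lambda(1)=1,\qquad0\le\Lambda(x)\le\max(x,x^d)\quad(x\ge0). \tag{5}$$
Consequently $\Lambda$ is nondecreasing on $[0,\infty)$, and its slopes are at least $1$ on $(1,\infty)$. We also fix a subharmonic function $u$ on $\mathbb C$ such that
$$u(z)\le\Lambda(\operatorname{Re}z),\quad\text{with equality for real }z. \tag{6}$$

### A. Blow-Ups at Real Points

The next lemma transfers information from almost every point of the plane to the real axis.

**Lemma 3.** *Let $Z\subset\mathbb C$ be finite. Let $g$ be symmetric and subharmonic on $\mathbb C$, with $\partial g\in Z\cdot\partial u$ a.e. Then $g|_{\mathbb R}$ is finite and locally Lipschitz.*

*Moreover, fix $x_0\in\mathbb R$, and put $a=\Lambda'(x_0-)$ and $b=\Lambda'(x_0+)$. Along some sequence $\epsilon\downarrow0$, the functions*
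$$g_\epsilon(z)=\frac{g(x_0+\epsilon z)-g(x_0)}\epsilon$$
*converge, in $L^1_{\rm loc}(\mathbb C)$ and pointwise on $\mathbb R$, to a symmetric Lipschitz subharmonic function $g_0$. Almost everywhere, $\partial g_0\in aZ$ in the left half-plane and $\partial g_0\in bZ$ in the right half-plane.*

*Proof:* See Appendix C. ∎

We call $g_0$ a *blow-up* of $g$ at $x_0$.

### B. The Angle of Rotation Stabilizes

**Proposition 1.** *Let $v$ be symmetric and subharmonic on $\mathbb C$, with $(\partial v)^k=(\partial u)^k$ a.e. Then there are $x_1\ge1$, $C_0\in\mathbb R$ and $\alpha\in[0,\pi]$ with $e^{i\alpha}\in\mathcal Z_k$ such that, on the ray $(x_1,\infty)$,*
$$v(x)=\Lambda(x)\cos\alpha+C_0,\qquad\Delta v\ge2\sin\alpha\,\Lambda'(x)\,dx. \tag{7}$$
*Here $dx$ denotes length measure on the ray.*

*Proof:* By Lemma 3, we may write $v=\Phi\circ\Lambda$ on $(1,\infty)$ with $\Phi$ locally Lipschitz. We first show that $\Phi$ is convex.

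Fix a real $c\notin\operatorname{Re}\mathcal Z_k$, and suppose that $v-c\Lambda$, as a function on $\mathbb R$, has a local maximum at $x_0>1$. Let $v_0$ be a blow-up at $x_0$. Then $0<a\le b$, and
$$v_0(x)\le cbx\quad(x\ge0),\qquad v_0(x)\le cax\quad(x\le0).$$
By Lemma 2, in the right half-plane $v_0$ is a maximum of affine functions with gradients $b\zeta$, $\zeta\in\mathcal Z_k$. Letting $x\to+\infty$ shows that each of them has $\operatorname{Re}\zeta<c$. Similarly, each affine piece in the left half-plane has gradient $a\zeta$ with $\operatorname{Re}\zeta>c$.

There are finitely many pieces, so the imaginary axis contains a point near which $v_0$ is affine on each side. Call the two gradients $a\zeta_-$ and $b\zeta_+$. Continuity and subharmonicity across the axis give, respectively,
$$\operatorname{Im}(a\zeta_-)=\operatorname{Im}(b\zeta_+),\qquad\operatorname{Re}(a\zeta_-)\le\operatorname{Re}(b\zeta_+).$$
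The function $\operatorname{Re}s/|s|$, $s\neq0$, is nondecreasing along horizontal lines. Hence $\operatorname{Re}\zeta_-\le\operatorname{Re}\zeta_+$, which is a contradiction.

Thus $\Phi(t)-ct$ has no local maximum, for all but finitely many $c$. If the graph of $\Phi$ rose above one of its chords, every $c$ close to the slope of that chord would produce such a maximum. So $\Phi$ is convex.

Next, let $x_0>1$ be a point where both $\Lambda$ and $v|_{\mathbb R}$ are differentiable, and put $a=\Lambda'(x_0)$. A blow-up at $x_0$ satisfies $v_0(x)=v'(x_0)x$ on $\mathbb R$, and Lemma 2 now applies in the whole plane. One of the affine pieces must coincide with $v_0$ on $\mathbb R$. It has the form $a\operatorname{Re}(\zeta z)$, so $v'(x_0)/a\in\operatorname{Re}\mathcal Z_k$.

The monotone function $\Phi'$ therefore takes only finitely many values a.e. It is eventually a constant $\cos\alpha$, which proves the first part of (7).

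For $x_0>x_1$, the same affine piece and its mirror image give
$$v_0(z)\ge a\big(\cos\alpha\operatorname{Re}z+\sin\alpha\,|\operatorname{Im}z|\big),\qquad v_0(0)=0. \tag{8}$$
By the differentiation theorem for Radon measures, the finite limit
$$\delta(x_0)=\lim_{\epsilon\downarrow0}\frac{\Delta v(\mathbb D(x_0,\epsilon))}{2\epsilon}$$
exists for a.e. $x_0$, and $\Delta v\ge\delta(x)\,dx$. At such a point, (S2) gives $\Delta v_0(\mathbb D(0,r))\le2r\delta(x_0)$. Therefore
$$\frac{2a\sin\alpha}\pi\le\frac1{2\pi}\int_0^{2\pi}v_0(e^{i\theta})\,d\theta=\frac1{2\pi}\int_0^1\Delta v_0(\mathbb D(0,r))\frac{dr}r\le\frac{\delta(x_0)}\pi,$$
where the first step uses (8) and the second is Jensen's formula. This proves the second part of (7). ∎

### C. The Only Nonzero Angle Is a Half-Turn

**Proposition 2.** *In Proposition 1, suppose also that $v(z)\le\Lambda(\operatorname{Re}z)$ on $\mathbb C$ and that $\alpha>0$. Then $\alpha=\pi$, and $v(z)\le-\operatorname{Re}z$ whenever $\operatorname{Re}z\ge0$.*

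*Proof:* The conditions (7) are linear in $(v,\Lambda)$, so we can average over dilations to obtain a homogeneous function. Put
$$I_s(T)=\int_T^\infty\Lambda(t)t^{-s-1}dt,\qquad\rho=\inf\{s:I_s(1)<\infty\}\in[1,d].$$
Monotonicity of $\Lambda$ gives
$$\Lambda(T)T^{-s}\le sI_s(T). \tag{9}$$

We claim that there are $s_j\downarrow\rho$, with $s_j>\rho$, and $T_j\to\infty$ such that
$$\eta_j:=\frac{\Lambda(T_j)T_j^{-s_j}}{I_{s_j}(T_j)}\to0.$$
Given $\delta>0$, take $s=\rho+\delta/2$. If the ratio were at least $\delta$ for all large $T$, then $-TI_s'(T)\ge\delta I_s(T)$, so $I_s(T)=O(T^{-\delta})$. By (9) we would have $\Lambda(T)=O(T^{\rho-\delta/2})$, contrary to the definition of $\rho$. This proves the claim.

On the strip $\Sigma=\{0<\operatorname{Re}z<1\}$, define
$$V_j(z)=\frac1{I_{s_j}(T_j)}\int_{T_j}^\infty v(tz)\,t^{-s_j-1}dt,$$
and define $\Lambda_j$ on $(0,1)$ from $\Lambda$ in the same way. A change of variables gives
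$$\Lambda_j(x)=x^{s_j}\frac{I_{s_j}(xT_j)}{I_{s_j}(T_j)},\qquad 0\le\Lambda_j(x)-x^{s_j}\le\eta_j.$$
For large $j$, the function $V_j$ is symmetric and subharmonic, and $V_j(z)\le\Lambda_j(\operatorname{Re}z)\le1$. On $(x_1/T_j,1)$, (7) gives
$$V_j=\Lambda_j\cos\alpha+O(\eta_j),\qquad\Delta V_j\ge2\sin\alpha\,\Lambda_j'(x)\,dx.$$
By (S1), a subsequence converges to a subharmonic function $V$ on $\Sigma$.

For $0<\lambda<1$,
$$\lambda^{-s_j}V_j(\lambda z)-V_j(z)=\eta_j\int_\lambda^1\frac{v(T_j\tau z)}{\Lambda(T_j)}\,\tau^{-s_j-1}d\tau.$$
The subharmonic functions $v(T_j\,\cdot)/\Lambda(T_j)$ are at most $1$ on $\Sigma$, and by (7) they are bounded below at $z=1/2$. They are therefore bounded in $L^1_{\rm loc}(\Sigma)$, and the right side tends to zero in that space.

Hence $V(\lambda z)=\lambda^\rho V(z)$, that is, $V(re^{i\theta})=r^\rho h(\theta)$ for $|\theta|<\pi/2$. The function $h$ is even. By (S2) and (S3),
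$$h(\theta)\le\cos^\rho\theta,\qquad h(0)=\cos\alpha,\qquad\nu:=h''+\rho^2h\ge2\rho\sin\alpha\,\delta_0.$$
In particular, $h$ is continuous and $h'(0+)\ge\rho\sin\alpha$. For $0<\theta<\pi/2$ with $\rho\theta\le\pi$, variation of constants gives
$$\begin{aligned}\cos^\rho\theta\ge h(\theta)&=h(0)\cos\rho\theta+h'(0+)\frac{\sin\rho\theta}\rho+\int_{(0,\theta)}\frac{\sin\rho(\theta-t)}\rho\,\nu(dt)\\&\ge\cos(\rho\theta-\alpha).\end{aligned} \tag{10}$$

If $\alpha<\rho\pi/2$, then (10) fails at $\theta=\alpha/\rho$. So $\rho\pi/2\le\alpha\le\pi$, and letting $\theta\uparrow\pi/2$ gives $\cos(\alpha-\rho\pi/2)\le0$. Since $\rho\ge1$, this forces $\alpha=\pi$ and $\rho=1$.

By (9), we now have $\Lambda(r)=O(r^{3/2})$. The subharmonic function $v+\operatorname{Re}z$ is nonpositive on the imaginary axis. It is bounded above on the positive axis, by (7) and because $\Lambda(x)\ge x$ for $x\ge1$. The Phragmén–Lindelöf principle in the two quadrants shows that it is bounded above in the right half-plane. The same principle in that half-plane shows that it is nonpositive. ∎

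## V. Proof of Theorem 2

Normalize so that $p$ is monic and $\mu=\mu_1+\mu_2$ has mass one. Set
$$F=F_1+F_2,\qquad R=F_1/F,\qquad W=F_1'F-F_1F'=F^2R'.$$
Then $0<R<1$ on $\mathbb R$, and $W\not\equiv0$ because the measures are not proportional.

For $c\in[0,1]$, the function $H_c=F_1-cF$ is not identically zero. It is the transform of $(1-c)\mu_1-c\mu_2$, whose variation measure is at most $\mu$. Together with (4), this gives
$$|H_c(z)|\le F(\operatorname{Re}z),\qquad\frac{p(D)H_c}{H_c}=\frac{p(D)F}F. \tag{11}$$
Expanding $p(D)(RF)=R\,p(D)F$ by the Leibniz rule, we also get
$$\sum_{j=1}^k\frac{R^{(j)}}{R'}\cdot\frac{p^{(j)}(D)F}{j!\,F}=0. \tag{12}$$
For $k=1$ this reads $1=0$, so $k\ge2$.

Let $B=\sup\{|\xi|:\xi\in\operatorname{supp}\mu\}\in(0,\infty]$. In Subsections A–D we assume that
$$B=\infty\quad\text{or}\quad p(\xi)=\xi^k. \tag{13}$$
We pass to subsequences without changing notation.

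### A. Choice of Scales

Let $\psi=\log F$ on $\mathbb R$, and put $\Psi(r)=\max(\psi(r),\psi(-r))$. Then $\Psi$ is convex, $\Psi(0)=0$, and $\Psi(r)/r\uparrow B$.

Choose $d>1$ with $\Psi(r)=o(r^d)$. Let $r_n$ maximize $\Psi(r)/r^d$ on $[n,\infty)$, and put $A_n=\Psi(r_n)$. Then
$$\Psi(r_nx)\le A_n\max(x,x^d)\quad(x\ge0),\qquad\lambda_n:=A_n/r_n\to B. \tag{14}$$
After reflecting the measures and $p$ if necessary, we may assume that $A_n=\psi(r_n)$ for all $n$. The convex function $\psi$ is then bounded below on $[0,\infty)$. Consequently $\psi(r_nx)/A_n$ converges locally uniformly on $\mathbb R$ to a convex function $\Lambda$ satisfying (5).

Define
$$u_n(z)=A_n^{-1}\log|F(r_nz)|,\qquad w_n(z)=A_n^{-1}\log|W(r_nz)|.$$
We have $|F(z)|\le F(\operatorname{Re}z)$, and Cauchy's estimate gives $|W(z)|\le2e^{2\Psi(|z|+1)}$. Also $u_n(0)=0$, and $w_n(z_0/r_n)\to0$ for any $z_0$ with $W(z_0)\ne0$.

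By (14) and (S1), $u_n\to u$ and $w_n\to w$ for symmetric subharmonic functions $u,w$ on $\mathbb C$, and $w(0)\le0$. By (S3), $u$ satisfies (6).

### B. The Wronskian Is Small on the Positive Axis

Evaluate (12) at $r_nz$, divide by $\lambda_n^{k-1}$, and apply Lemma 1 to $F(r_nz)$ and to $R'(r_nz)=W(r_nz)/F(r_nz)^2$. By (13), the lower-order coefficients of $p$ do not contribute to the limit. Thus, almost everywhere,
$$0=\sum_{j=1}^k\binom kj(\partial w-2\partial u)^{j-1}(\partial u)^{k-j}=\prod_{\zeta\in\mathcal Z_k\setminus\{1\}}\big(\partial w-(1+\zeta)\partial u\big).$$
So Lemma 3 applies to $w$, with $Z=\{1+\zeta:\zeta\in\mathcal Z_k,\ \zeta\ne1\}$.

Put $\kappa=\cos(2\pi/k)<1$. At a point $x_0>0$ where $\Lambda$ and $w|_{\mathbb R}$ are differentiable, the horizontal derivative of a blow-up of $w$ is at most $(1+\kappa)\Lambda'(x_0)$. Hence $w'\le(1+\kappa)\Lambda'$ a.e. on $(0,\infty)$. Integrating,
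$$w(x)\le(1+\kappa)\Lambda(x),\qquad x\ge0. \tag{15}$$

### C. Construction of a Small Solution

By (15), (S3) and a diagonal argument, there are $K_n\to\infty$ with $K_n\le r_n$, and $\epsilon_n\to0$, such that
$$|R'(r_nx)|\le\exp\big(A_n[\epsilon_n-(1-\kappa)\Lambda(x)]\big),\qquad0\le x\le K_n.$$
Put $c_n=R(r_nK_n)$, and assume that $c_n\to c\in[0,1]$. Since $\Lambda$ is nondecreasing on $[0,\infty)$, integration gives
$$|R(r_nx)-c_n|\le r_n^2\exp\big(A_n[\epsilon_n-(1-\kappa)\Lambda(x)]\big),\qquad0\le x\le K_n. \tag{16}$$

Let $v_n(z)=A_n^{-1}\log|H_{c_n}(r_nz)|$. If $H_c(z_0)\ne0$, then $v_n(z_0/r_n)\to0$. By (11), (S1), Lemma 1 and (13), we obtain a symmetric subharmonic limit $v$ with
$$v(z)\le\Lambda(\operatorname{Re}z),\qquad(\partial v)^k=(\partial u)^k\ \text{ a.e.}$$

We have $H_{c_n}=F\,(R-c_n)$ and $\log r_n=o(A_n)$. Therefore (16) and (S3) give $v(x)\le\kappa\Lambda(x)$ for a.e. $x>0$. The angle in Proposition 1 thus satisfies $\cos\alpha\le\kappa<1$.

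Proposition 2 now shows that $\alpha=\pi$. In particular, $k$ is even, and
$$v(z)\le-\operatorname{Re}z,\qquad\operatorname{Re}z\ge0. \tag{17}$$

### D. Return to the Original Scale

Consider $v_n+\operatorname{Re}z$ on the right half of the unit disc. It is nonpositive on the diameter, by (11). By (17) and (S3), it is at most $\epsilon_n'$ on the arc, where $0\le\epsilon'_n\to0$.

The harmonic measure of the arc extends by odd reflection to a bounded harmonic function in the disc. It is therefore at most $C\operatorname{Re}z$ at points of the half-disc with $|z|\le1/2$. The maximum principle and rescaling give
$$\log|H_{c_n}(z)|\le-(1-C\epsilon_n')\lambda_n\operatorname{Re}z,\qquad\operatorname{Re}z>0,\ |z|\le r_n/2.$$

Let $n\to\infty$. If $B=\infty$, then $H_c$ vanishes in the right half-plane, which is impossible. So $B<\infty$ for every $p$.

If $p(\xi)=\xi^k$, we obtain $|e^{Bz}H_c(z)|\le1$ in the right half-plane. The same bound holds for $\operatorname{Re}z\le0$ by (11), because $F(x)\le e^{B|x|}$. By Liouville's theorem, $H_c$ is a nonzero multiple of $e^{-Bz}$.

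Since $k$ is even, (11) now gives $F^{(k)}=B^kF$. At $z=0$ this says $\int\xi^k\mu(d\xi)=B^k$. Hence $\mu$ is carried by $\{-B,B\}$.

### E. The Derivative of $p$ Has a Real Zero

We now drop (13). We know that $B<\infty$, so $F$ and $W$ are transforms of nonzero compactly supported measures. Let $b$ and $\beta$ be the right endpoints of their supports, and put $\tau=\beta-2b$.

Applying (S4) and Lemma 1 to (12) in the right half-plane gives
$$\sum_{j=1}^k\frac{p^{(j)}(b)}{j!}\,\tau^{j-1}=0.$$
If $\tau=0$, this says $p'(b)=0$. Otherwise $p(b+\tau)=p(b)$, and Rolle's theorem applies. ∎

## VI. Applications

### A. Vanishing Conditional Covariances

For a Markov chain $U\leftrightarrow X\leftrightarrow Y$, the main identity of [1] reads
$$\sigma^2\frac d{dy}\mathbb E[U|Y=y]=\mathrm{Cov}(X,U|Y=y).$$
For bounded $U$, this covariance therefore vanishes identically only when $\mathbb E[U|X]$ is constant. The same conclusion holds with $p(X)$ in place of $X$.

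**Corollary 1.** *Let $(p,X)$ fall under one of the cases of Theorem 1, and let $U\leftrightarrow X\leftrightarrow Y$ with $U$ bounded. If $\mathrm{Cov}(p(X),U|Y=y)=0$ on an open interval, then $\mathbb E[U|X]$ is a.s. constant.*

*Proof:* Take $C>\|U\|_\infty$, reweight $P_X$ by $C+\mathbb E[U|X=\xi]$, and normalize. The conditional expectation of $p$ for the new input is
$$\mathbb E[p(X)|Y=y]+\frac{\mathrm{Cov}(p(X),U|Y=y)}{C+\mathbb E[U|Y=y]}.$$
By Theorem 1, the new input has distribution $P_X$. So the weight is constant. ∎

### B. Vector Channels

**Corollary 2.** *Let $\mathbf Y=\mathbf X+\mathbf N$ in $\mathbb R^n$, where $\mathbf N\sim\mathcal N(\mathbf 0,\mathsf K)$ is independent of $\mathbf X$ and $\mathsf K$ is positive definite. Suppose that each pair $(p_i,X_i)$ falls under one of the cases of Theorem 1. Then the $n$ functions $\mathbf y\mapsto\mathbb E[p_i(X_i)|\mathbf Y=\mathbf y]$ determine $P_{\mathbf X}$.*

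*Proof:* Put
$$F(\mathbf t)=\mathbb E\exp\big(\mathbf t^{\mathsf T}\mathbf X-\tfrac12\mathbf X^{\mathsf T}\mathsf K^{-1}\mathbf X\big)\le e^{\mathbf t^{\mathsf T}\mathsf K\mathbf t/2}.$$
The $i$-th function equals $p_i(\partial/\partial t_i)F/F$ at $\mathbf t=\mathsf K^{-1}\mathbf y$. As a function of $t_i$ alone, $F$ is the Laplace transform of a finite measure equivalent to $P_{X_i}$.

Let $\tilde F$ belong to another input with the same $n$ functions. By Theorem 2, $\tilde F/F$ is constant along every coordinate line, and hence constant. Uniqueness of Laplace transforms gives equality of the two input distributions. ∎

### C. Regression on a Sum

Theorem 2 also applies when there is no Gaussian noise. The case $k=1$ of the following statement is classical.

**Corollary 3.** *Let $X_1,X_2$ be independent, with $\mathbb E\exp(|X_i|^{1+\epsilon})<\infty$ for some $\epsilon>0$. If*
$$\mathbb E[X_1^k|X_1+X_2]=\mathbb E[X_2^k|X_1+X_2]\quad\text{a.s.} \tag{18}$$
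*for some $k\ge1$, then either $P_{X_1}=P_{X_2}$, or $k$ is even and $|X_1|=|X_2|$ is a.s. constant.*

*Proof:* Multiplying (18) by $e^{z(X_1+X_2)}$ and taking expectations gives (4) for the two moment generating functions. The growth condition follows from $\xi x\le|\xi|^{1+\epsilon}+|x|^{1+1/\epsilon}$. ∎

**Example (a growth condition is necessary).** For even $k$, let
$$F_\pm(z)=\sum_{j\ge0}\frac{e^{(j\pm1/4)z}}{\prod_{l=1}^j\big((l\pm\frac14)^k-4^{-k}\big)}.$$
These are entire Laplace transforms of positive measures with disjoint supports. Comparing coefficients shows that both solve $F^{(k)}=(4^{-k}+e^z)F$. After normalization, the two measures give independent random variables satisfying (18). So the tail assumption in Corollary 3 cannot be weakened to finiteness of all exponential moments.

## VII. Conclusion and Outlook

In Gaussian noise, each conditional moment determines all the others and the input distribution. The only exception is an even moment of an input with constant modulus.

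Two questions remain open. For a general polynomial $p$, we have shown that ambiguous inputs are bounded, but we have not classified them; our examples all have finite support. The proof is also based on compactness and gives no rate. It would be useful to have a stability bound for recovering $P_X$ from an approximation of $\mathbb E[X^k|Y=y]$, in the spirit of [7].

## Appendix A: Proof of Lemma 1

Put $L_n=G_n'/G_n$. By (S2), $L_n/A_n\to\partial g$ in $L^1_{\rm loc}$. We show that
$$L_n^{(j)}/A_n^{j+1}\to0\quad\text{locally in measure, for }j\ge1. \tag{19}$$

Fix $r>0$. The number of zeros $z_l$ of $G_n$ in $\mathbb D(0,2r)$ is $O(A_n)$. The integral of $\big|\log|G_n|\big|$ over the boundary circle is also $O(A_n)$, since $A_n^{-1}\log|G_n|$ is bounded above and its circle mean is bounded below. Differentiating the Poisson–Jensen formula gives, on $\mathbb D(0,r)$,
$$|L_n^{(j)}|\le j!\,S_n+O(A_n),\qquad S_n(z)=\sum_l|z-z_l|^{-j-1}.$$
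With $\tau=3/(2j+2)<1$, subadditivity of $t\mapsto t^\tau$ yields
$$\int_{\mathbb D(0,r)}\Big(\frac{S_n}{A_n^{j+1}}\Big)^\tau\le A_n^{-3/2}\sum_l\int_{\mathbb D(0,r)}|z-z_l|^{-3/2}=O(A_n^{-1/2}).$$
This proves (19). Both limits are linear in $L_n$, so they hold for quotients too.

Finally, $G_n^{(j)}/G_n$ is the complete Bell polynomial in $L_n,L_n',\dots,L_n^{(j-1)}$. It is homogeneous of degree $j$ when $L_n^{(l)}$ is given weight $l+1$. After division by $A_n^j$, only the term $L_n^j$ survives in the limit. ∎

## Appendix B: Proof of Lemma 2

The logarithmic device below comes from [11]. Let $\Omega$ be the domain, and note that $g$ is Lipschitz. Fix $s\in S$, and put
$$E=\{\partial g=s\},\qquad\Gamma=\{e\in\mathbb C:\operatorname{Re}(e(s-s'))>0\text{ for all }s'\in S\setminus\{s\}\}.$$
The set $\Gamma$ is an open convex cone. It contains $\bar s$, because $S$ lies on a circle about the origin.

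For $e\in\Gamma\setminus\{0\}$, the function $f=e(s-\partial g)$ takes finitely many values, has nonnegative real part, and vanishes exactly on $E$. Write $\bar\partial=\partial_x+i\partial_t$, so that $\bar\partial\partial=\Delta$. For mollifications $f^\epsilon,g^\epsilon$ and $0<\delta<1$,
$$\operatorname{Re}\big[\bar e\,\bar\partial\log(f^\epsilon+\delta)\big]=-|e|^2\,\Delta g^\epsilon\,\operatorname{Re}\frac1{f^\epsilon+\delta}\le0.$$

Let $\epsilon\to0$, divide by $\log\delta<0$, and let $\delta\to0$. Since $\log(f+\delta)/\log\delta\to1_E$ uniformly, we obtain $\operatorname{Re}[\bar e\,\bar\partial1_E]\ge0$ in the sense of distributions. In other words, $1_E$ is nondecreasing in every direction of $\Gamma$.

Let $z$ be a density point of $E$. Then $\partial g=s$ a.e. on $(z+\Gamma)\cap\Omega$, so $g(z+e)=g(z)+\operatorname{Re}(se)$ there. Take $e$ to be the positive multiple of $\bar s$ of length $\frac12\min(1,\operatorname{dist}(z,\partial\Omega))$.

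There is $c\in(0,1)$, depending only on $S$, such that $|z'-z|\le c|e|$ implies $z+e-z'\in\Gamma$. For such $z'$,
$$g(z+e)-g(z')\le\max_{s'\in S}\operatorname{Re}\big(s'(z+e-z')\big)=\operatorname{Re}\big(s(z+e-z')\big).$$
Thus $g(z')\ge g(z)+\operatorname{Re}(s(z'-z))$.

Almost every $z$ is a density point for some $s\in S$, and the neighborhoods above have locally uniform size. So $g$ is locally a supremum of affine functions, and hence convex on $\Omega$. The affine functions just found then support $g$ on all of $\Omega$, and there is at most one for each $s$. Their maximum agrees with $g$ on a dense set, and therefore everywhere. ∎

## Appendix C: Proof of Lemma 3

By (S1) and (S2), a subharmonic function $f\le M$ on $\mathbb D(0,2)$ with $f(0)=0$ satisfies $\int_{\mathbb D(0,1)}|\partial f|\le CM$. Apply this to $(u(x+\epsilon z)-u(x))/\epsilon$, using (6) and the local Lipschitz property of $\Lambda$. For $x$ in a bounded interval and $\epsilon\le1$, we get
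$$\int_{\mathbb D(x,\epsilon)}|\partial g|\le C\int_{\mathbb D(x,\epsilon)}|\partial u|\le C\epsilon^2,$$
where $C$ may change from one bound to the next.

Let $m(x,\epsilon)$ be the mean of $g$ over $\mathbb D(x,\epsilon)$. By Poincaré's inequality, the mean of $|g-m(x,\epsilon)|$ over that disc is at most $C\epsilon$. Hence
$$|m(x,\epsilon)-m(x',\epsilon/2)|\le C\epsilon\qquad\text{if }|x-x'|\le\epsilon/2.$$
Summing over dyadic radii and using $m(x,\epsilon)\to g(x)$, we obtain
$$|m(x,\epsilon)-g(x)|\le C\epsilon. \tag{20}$$
These bounds show that $g|_{\mathbb R}$ is finite and locally Lipschitz. They also show that the subharmonic functions $g_\epsilon$ are bounded in $L^1_{\rm loc}$ as $\epsilon\downarrow0$. The same is true of $u_\epsilon$. Choose a sequence along which $g_\epsilon\to g_0$ and $u_\epsilon\to u_0$.

By (6) and (S3),
$$u_0(z)\le\max(a\operatorname{Re}z,b\operatorname{Re}z),$$
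with equality on $\mathbb R$. The right side is harmonic in each open half-plane, so the maximum principle forces equality there.

By (S2), along a further subsequence the gradients converge a.e. Therefore $\partial g_0\in Z\cdot\partial u_0$ a.e. This is the asserted gradient condition, and it makes $g_0$ Lipschitz.

Finally, by (20), the value $g_\epsilon(x)$ at a real point differs by at most $C\delta$ from the mean of $g_\epsilon$ over $\mathbb D(x,\delta)$. Letting $\epsilon\to0$ and then $\delta\to0$ proves pointwise convergence on $\mathbb R$. ∎
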